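\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Strong ISS stabilization]{Strong input-to-state stabilization of linear systems on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear systems on Hilbert spaces which can be steered asymptotically to zero, but possibly not at an exponential rate. Suppose that some causal controller, linear or not, keeps state and control bounded under all sufficiently small persistent actuator and measurement errors. For bounded input operators we show that the linear-quadratic regulator with a small discount then makes the system strongly input-to-state stable with respect to $L^\infty$. For $L^2$-admissible input operators the same holds for the sampled regulator, with inputs measured in uniformly local $L^2$. An open-loop criterion decides when such controllers exist. For approximately controllable conservative systems with a basis of eigenvectors, the criterion is exact controllability.
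\end{abstract}

\maketitle

\section{Introduction}\label{intro}
{\it Input-to-state stability (ISS)} first appeared as the conclusion of a stabilization theorem. Sontag \cite{Sontag89} proved that a finite-dimensional control-affine system which is globally stabilizable by smooth feedback can also be made ISS with respect to actuator errors; see also \cite{MRS04}. The infinite-dimensional theory is surveyed in \cite{MP20}, and for linear systems with exponentially stable semigroups the relation between ISS and integral ISS is now settled \cite{APS26,JNPS18}. Many PDEs, however, can only be stabilized strongly, a standard example being an undamped vibrating structure with finitely many bounded actuators \cite{Gibson80}. The appropriate notion is then {\it strong ISS (sISS)}, due to Mironchenko and Wirth \cite{MW18}.

Our systems have the form
\begin{equation}\label{eqn1}
\dot x(t)=Ax(t)+B\bigl(u(t)+d(t)\bigr),\quad t\geq0,\quad x(0)=x_0,
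\end{equation}
where $A$ generates a $C_0$-semigroup on a Hilbert space, $u$ is the control and $d$ is an actuator error. Nabiullin and Schwenninger \cite{NS18} showed that, for linear systems, sISS amounts to strong stability together with infinite-time admissibility. They also showed that strong stability, and even strong integral ISS, need not give sISS with respect to $L^\infty$. Later work provides criteria for a given polynomially stable or diagonal system \cite{JPPRS26,Wakaiki22} and analyses particular nonlinear feedback loops \cite{JSV20,SZ21}. This leaves a design question which, to our knowledge, has not been answered. If a strongly stable loop does not tolerate persistent errors, when can a better controller repair it, and how complicated must that controller be?

We call a controller {\it robust} if, starting from rest, it keeps state and control bounded under all sufficiently small actuator and measurement errors. It may be nonlinear, discontinuous and time-varying, and it may have unlimited memory. Our main result, Theorem \ref{thm:main}, concerns systems which are asymptotically controllable, a property that strong stabilization requires in any case. For bounded $B$ it says that \emph{if any robust controller exists, then the linear-quadratic state feedback with a sufficiently small discount gives sISS with respect to $L^\infty$}. The same conclusion holds if some locally Lipschitz feedback gives sISS with respect to actuator errors alone. For unbounded $L^2$-admissible $B$, the first statement holds with the sampled regulator, provided that controls and actuator errors are measured in uniformly local $L^2$. The theorem also gives an open-loop criterion: the states reached along trajectories of norm at most one must be controllable towards zero in uniform time.

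Often the question reduces to a single linear loop, Theorem \ref{thm:single}. If $B$ is compact and one strongly stabilizing bounded linear feedback fails to give sISS, then no robust controller exists. For contraction semigroups and bounded $B$, the collocated feedback $-B^*$ decides. For approximately controllable conservative systems with a basis of eigenvectors, a robust controller exists exactly when the system is exactly controllable, Theorem \ref{thm:cons}. Hence the gap found in \cite{NS18} occurs for standard wave and beam equations, where no locally Lipschitz feedback can close it. In particular, Sontag's theorem has no analogue for strong stability and smooth feedback.

Closest in spirit are Datko's theorem \cite{Datko71}, by which finite undiscounted quadratic cost yields an exponentially stabilizing linear feedback, and the result of Khargonekar and Poolla \cite{KP86} that nonlinear controllers bring no advantage in $H^\infty$-optimal control. Stabilization by discounted optimal control has been studied in finite dimensions, see \cite{GGT15}. In our setting the undiscounted cost may be infinite, and $H^\infty$-bounds are not sufficient, see Remark \ref{rem:diag}. The proof borrows three familiar devices: the martingale argument which excludes long separated trees from bounded sets \cite{Pisier75}, the passage to a space of bounded sequences \cite{Berberian62}, and the Fourier series argument of Pr\"uss \cite{Pruss84}.

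Section \ref{sec:2} sets up the controllers and the discounted regulator. The theorems are stated and proved in Section \ref{sec:3}.

\section{Controllability and robust control of infinite-dimensional systems}\label{sec:2}
Let $X$ and $U$ be separable complex Hilbert spaces and let $A$ generate the $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$, with extrapolation space $X_{-1}$. We write $\Sigma(A,B)$ for the system \eqref{eqn1} and assume that $B\in\cL(U,X_{-1})$ is \emph{$L^2$-admissible}. This means that
\[
\Phi_tu=\int_0^tT_{-1}(t-s)Bu(s)\,ds
\]
defines a bounded operator from $L^2(0,t;U)$ to $X$ for every $t$. Then $\|\Phi_t\|$ is nondecreasing and mild solutions are continuous in $X$, see \cite[Sec.~4.2]{TW09}. The system is \emph{infinite-time $L^\infty$-admissible} if $\|\Phi_tu\|\leq c\|u\|_{L^\infty(0,t;U)}$ with $c$ independent of $t$. Two settings are treated at once:
\begin{center}
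\emph{either $p=2$, or $p=\infty$ and $B\in\cL(U,X)$.}
\end{center}

A \emph{trajectory} on a closed interval $I$ is a pair $z=(x,u)$, with $u\in L^2_{\rm loc}(I;U)$, such that $x(t)=T(t-s)x(s)+\Phi_{t-s}u(s+\cdot)$ for $s\leq t$ in $I$. We put $|z(t)|^2=\|x(t)\|^2+\|u(t)\|^2$ and
\[
\|u\|_{(p)}=\sup_{t\in\mathbb R}\|u\|_{L^p(I\cap(t,t+1);U)},\qquad
\tn{z}=\max\Bigl\{\sup_{t\in I}\|x(t)\|,\ \|u\|_{(p)}\Bigr\}.
\]
Thus $\|\cdot\|_{(\infty)}$ is the $L^\infty$-norm. The \emph{norm} of a trajectory always means $\tn{z}$. Expressing $x(t+1)$ in terms of $x(s)$ and integrating over $s\in(t,t+1)$, we find a constant $C_1$ such that all trajectories satisfy
\begin{equation}\label{eq:end}
\|x(t+1)\|\leq C_1\|z\|_{L^2(t,t+1)}.
\end{equation}

\begin{definition}\label{def:AC}
The system $\Sigma(A,B)$ is \emph{asymptotically controllable} if every $x_0\in X$ is the initial state of a trajectory $z$ on $[0,\infty)$ with $\tn{z}<\infty$ and $\tn{z|_{[t,\infty)}}\to0$ as $t\to\infty$.
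\end{definition}

These trajectories form a Banach space. By the open mapping theorem, in an asymptotically controllable system they can be chosen so that
\begin{equation}\label{eq:AC}
\tn{z}\leq C_0\|x_0\|
\end{equation}
with a fixed constant $C_0$.

\begin{definition}\label{def:UC}
Let $\cR$ be the set of final states $x(t)$ of all trajectories $z=(x,u)$ on intervals $[0,t]$, $t\geq0$, with $x(0)=0$ and $\tn{z}\leq1$. We call $\cR$ \emph{uniformly controllable} if there is $L>0$ with the following property. For every $\eta>0$ there is $r>0$ such that each $y\in\cR$ is the initial state of a trajectory $z=(x,u)$ on $[0,r]$ with $\tn{z}\leq L$ and $\|x(r)\|\leq\eta$.
\end{definition}

The definition of $\cR$ constrains the intermediate states as well as the input. In particular, $\cR$ lies in the unit ball of $X$.

We describe a controller only by what it sees and what it does.

\begin{definition}\label{def:robust}
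A \emph{controller} is a set $\mathcal C$ of pairs $(m,u)$, where, for some $t\geq0$, $m\colon[0,t)\to X$ is a measured signal and $u\in L^p(0,t;U)$ is a possible response to it. The empty pair, with $t=0$, belongs to $\mathcal C$. A \emph{$\delta$-run} of length $t$ consists of such a pair and an error $d$ on $(0,t)$ such that the state $x(s)=\Phi_s(u+d)$ satisfies
\[
\|d\|_{(p)}\leq\delta,\qquad \|m(s)-x(s)\|\leq\delta\quad(0\leq s<t).
\]
The controller is \emph{robust} if there are $\delta,M>0$ such that
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} every $\delta$-run of length $t$ can be continued to a $\delta$-run of any length $t'>t$ with $d=0$ and $m=x$ on $[t,t')$, and
\item\label{R2} every $\delta$-run satisfies $\tn{(x,u+d)}\leq M$.
\end{enumerate}
\end{definition}

Condition \ref{R1} is the only form of causality and well-posedness that we use.

In the next definition, $\mu\colon[0,\infty)\to[0,\infty)$ stands for a continuous strictly increasing function with $\mu(0)=0$. Further, $\beta\colon X\times[0,\infty)\to[0,\infty)$ stands for a function such that $\beta(0,\cdot)=0$ and, for $x_0\neq0$, $\beta(x_0,\cdot)$ is continuous and decreases strictly to zero.

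\begin{definition}\label{def:sISS}
(i) Let $p=\infty$. A continuous map $k\colon X\to U$ with $k(0)=0$ is an \emph{sISS feedback} if there are $\beta$ and $\mu$ such that, for all $x_0\in X$ and $d\in L^\infty(0,\infty;U)$, every mild solution of \eqref{eqn1} with $u=k(x)$ on an interval $[0,t]$, $t\geq0$, extends to $[0,\infty)$ and satisfies
\begin{equation}\label{eq:sISS}
\|x(t)\|\leq\beta(x_0,t)+\mu\bigl(\|d\|_{L^\infty(0,t;U)}\bigr).
\end{equation}

(ii) An operator $F\in\cL(X,L^p(0,1;U))$ defines the \emph{sampled controller}
\[
u(j+s)=(Fm(j))(s),\qquad j=0,1,2,\dots,\quad 0<s<1.
\]
It \emph{gives sISS} if there are $\beta$ and $\mu$ such that, for all $x_0$, $d$, $m$ and $t>0$,
\[
\|x(t)\|\leq\beta(x_0,t)+\mu\Bigl(\|d|_{(0,t)}\|_{(p)}+\sup_{s<t}\|m(s)-x(s)\|\Bigr).
\]
\end{definition}

An operator $K\in\cL(X,U)$ is an sISS feedback precisely when $\Sigma(A+BK,B)$ is $L^\infty$-sISS. By \cite[Sec.~2]{NS18}, this means that $\Sigma(A+BK,B)$ is infinite-time $L^\infty$-admissible and that the semigroup $T_K$ generated by $A+BK$ is strongly stable, that is, $T_K(t)x\to0$ for all $x$.

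\begin{proposition}\label{prop:static}
Let $p=\infty$. An sISS feedback $k$ which is uniformly continuous on a neighbourhood of $0$ defines a robust controller. It suffices that the requirements of Definition \ref{def:sISS}(i) hold for $x_0=0$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ consist of the pairs $(m,k\circ m)$ with $k\circ m\in L^\infty$. Choose $R>0$ such that $k$ is uniformly continuous, and hence bounded, on the closed ball of radius $2R$. Choose $\delta_0>0$ with $\mu(\delta_0)<R$. Let $0<\delta\leq\min\{R,\delta_0/2\}$ be such that $\|k(x)-k(x')\|\leq\delta_0/2$ whenever $x,x'$ lie in this ball and $\|x-x'\|\leq\delta$.

As long as $\|x\|\leq R$, the state of a $\delta$-run solves the closed loop with actuator error $d+k(m)-k(x)$, which has norm at most $\delta_0$. By \eqref{eq:sISS}, $\|x\|$ never reaches $R$. This gives \ref{R2}. Extending the solution with zero error gives \ref{R1}.
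\end{proof}

For $F\in\cL(X,L^p(0,1;U))$ put $S=T(1)+\Phi_1F$. We say that $F$ has \emph{finite gain} if there is $c$ such that
\begin{equation}\label{eq:gain}
\Bigl\|\sum_{j=0}^{n}S^j\Phi_1v_j\Bigr\|\leq c\max_{j}\|v_j\|_{L^p(0,1;U)}
\end{equation}
for all $n$ and $v_0,\dots,v_n$. If $p=\infty$ and $K\in\cL(X,U)$, we write $F^Kx=KT_K(\cdot)x$. For $F=F^K$ we have $S=T_K(1)$.

\begin{proposition}\label{prop:linear}
Let $F$ have finite gain.
\begin{enumerate}[label=(\roman*)]
\item The sampled controller is robust. If $p=\infty$ and $F=F^K$, then $\Sigma(A+BK,B)$ is infinite-time $L^\infty$-admissible.
\item If $\Sigma(A,B)$ is asymptotically controllable, then the sampled controller gives sISS. If moreover $p=\infty$ and $F=F^K$, then $K$ is an sISS feedback.
\end{enumerate}
\end{proposition}

\begin{proof}
Under the sampled controller,
\begin{equation}\label{eq:rec}
x(j+1)=Sx(j)+\Phi_1v_j
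\end{equation}
with $v_j=d(j+\cdot)+F(m(j)-x(j))$. On $[j,j+1]$, state and input are bounded by a constant times $\|x(j)\|+\|v_j\|$. So \eqref{eq:gain} gives \ref{R2}, and \ref{R1} is clear. The solutions of $\dot x=(A+BK)x+Bd$ satisfy \eqref{eq:rec} with
\[
v_j(s)=d(j+s)+K\int_0^sT_K(s-\tau)Bd(j+\tau)\,d\tau .
\]
This proves (i).

For (ii), by linearity it remains to show that $S^n\to0$ strongly. Put $v_j=\pm v$ in \eqref{eq:gain} and average the square over all signs. This gives $\sum_j\|S^j\Phi_1v\|^2\leq c^2\|v\|^2$, so $S^j\Phi_1v\to0$. Together with \eqref{eq:gain}, it follows that $\sum_{j<n}S^{n-1-j}\Phi_1v_j\to0$ whenever $v_j\to0$. A trajectory $(x,u)$ as in Definition \ref{def:AC} satisfies \eqref{eq:rec} with $v_j=u(j+\cdot)-Fx(j)\to0$. Hence
\[
S^nx_0=x(n)-\sum_{j<n}S^{n-1-j}\Phi_1v_j\to0.\qedhere
\]
\end{proof}

We now recall the regulator. Let $\Sigma(A,B)$ be asymptotically controllable and let $0<\eps\leq1$. Define
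\[
J_\eps(x_0)=\inf\int_0^\infty e^{-2\eps t}|z(t)|^2\,dt,\qquad Q_\eps=2\eps J_\eps,\qquad \rho(\eps)=\sup_{y\in\cR}Q_\eps(y),
\]
where the infimum runs over all trajectories on $[0,\infty)$ with initial state $x_0$. Since $\int_j^{j+1}|z|^2\leq2\tn{z}^2$ and $2\eps/(1-e^{-2\eps})\leq3$, estimate \eqref{eq:AC} gives
\begin{equation}\label{eq:Qbound}
Q_\eps(x_0)\leq6C_0^2\|x_0\|^2 .
\end{equation}
The trajectories of finite cost with initial state $x_0$ form a closed affine subspace of $L^2(e^{-2\eps t}dt;X\times U)$. Thus there is a unique \emph{$\eps$-optimal} trajectory, it depends linearly on $x_0$, and $J_\eps(x_0)=\langle P_\eps x_0,x_0\rangle$ for a bounded operator $P_\eps\geq0$. Tails of optimal trajectories are optimal. Therefore, along an $\eps$-optimal trajectory, $J_\eps(x(t))=e^{2\eps t}\int_t^\infty e^{-2\eps s}|z(s)|^2ds$ is locally absolutely continuous and
\begin{equation}\label{eq:bellman}
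\frac{d}{dt}J_\eps(x(t))=Q_\eps(x(t))-|z(t)|^2\quad\text{for almost every }t.
\end{equation}
Let $F_\eps x_0$ be the restriction of the optimal input to $(0,1)$. Then $F_\eps$ is bounded from $X$ to $L^2(0,1;U)$. If $B$ is bounded, the optimal input is given by the state feedback
\[
u=K_\eps x,\qquad K_\eps=-B^*P_\eps .
\]
This is the classical linear-quadratic theorem for $\Sigma(A-\eps,B)$, see \cite{Datko71} or \cite[Sec.~6.2]{CZ95}. In that case $F_\eps=F^{K_\eps}$. So $F_\eps\in\cL(X,L^p(0,1;U))$ in both settings.

\section{Main results}\label{sec:3}
The proof of the main theorem rests on three lemmata. The first extracts an open-loop property from an arbitrary robust controller. A small actuator error can add a small multiple of any $y\in\cR$ to the state, while a small measurement error hides this from the controller. We do so repeatedly, starting with the state that takes longest to remove.

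\begin{lemma}\label{lem:hide}
If a robust controller exists, then $\cR$ is uniformly controllable.
\end{lemma}

\begin{proof}
Let $\delta$ and $M$ be as in Definition \ref{def:robust}, and suppose that the property in Definition \ref{def:UC} fails for $L=M/\delta$. Then there is $\eta>0$ such that for every $r>0$ some $y\in\cR$ is \emph{$r$-slow}: every trajectory on $[0,r]$ with initial state $y$ and norm at most $L$ ends in a state of norm greater than $\eta$.

Put $r_0=1$. Given $r_{j-1}$, choose an $r_{j-1}$-slow state $y_j\in\cR$, and a trajectory $(\xi_j,v_j)$ on an interval $[0,\ell_j]$ which has norm at most $1$ and leads from $0$ to $y_j$. After a delay we may assume that $\ell_j\geq1$ and that $v_j=0$ on $(0,1)$. Put $r_j=r_{j-1}+\ell_j$. Fix $N$ and let $t_j=r_N-r_j$, so that
\[
0=t_N<t_{N-1}<\dots<t_0<r_N .
\]

For every $\sigma\in\{-1,1\}^N$ we construct a $\delta$-run of length $r_N$, in stages $j=N,\dots,1$. Suppose that it is defined on $[0,t_j)$ and depends there only on $\sigma_{j+1},\dots,\sigma_N$. By \ref{R1}, fix an error-free continuation to $[0,t_{j-1})$ which depends only on these signs. Now keep the pair $(m,u)$ and change the actuator error on $[t_j,t_{j-1})$ from $0$ to
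\[
d=\sigma_j\delta\,v_j(\cdot-t_j).
\]
The state changes by $\sigma_j\delta\,\xi_j(\cdot-t_j)$, so it stays within $\delta$ of $m$. Every stage begins with $d=0$ for one unit of time, so $\|d\|_{(p)}\leq\delta$ still holds. Hence we again have a $\delta$-run. After stage $1$ we continue to $r_N$ by \ref{R1}.

Let $z=(x,u+d)$ be the resulting trajectory, regarded as a function of $\sigma$. Let $E_j$ denote the average over $\sigma_1,\dots,\sigma_j$, with $E_0$ the identity. Then
\[
E_{j-1}z-E_jz=\sigma_jw_j,
\]
where $w_j$ is half the difference of the values of $E_{j-1}z$ at $\sigma_j=1$ and $\sigma_j=-1$. By linearity and \ref{R2}, $w_j$ is a trajectory of norm at most $M$. By construction, its state at time $t_{j-1}$ is $\delta y_j$. Since $r_N-t_{j-1}=r_{j-1}$ and $y_j$ is $r_{j-1}$-slow, we obtain
\[
\|(E_{j-1}-E_j)x(r_N)\|>\delta\eta\qquad\text{for all }\sigma.
\]
The operators $E_{j-1}-E_j$ are mutually orthogonal projections in $L^2(\{-1,1\}^N;X)$, taken with the uniform probability. Thus $N\delta^2\eta^2\leq E_N\|x(r_N)\|^2\leq M^2$, which is false for large $N$.
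\end{proof}

The second lemma shows that a failure of finite gain produces approximate eigenvectors. What matters is that they lie in $\cR$.

\begin{lemma}\label{lem:eig}
Suppose that $F\in\cL(X,L^p(0,1;U))$ does not have finite gain. Then there are $\zeta\in\mathbb C$ with $|\zeta|\geq1$ and $y_n\in\cR$ such that
\[
\inf_n\|y_n\|>0,\qquad Sy_n-\zeta y_n\to0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the vector space of pairs $(\xi,v)$ of finitely supported sequences $(\xi(j))_{j\leq0}$ in $X$ and $(v(j))_{j<0}$ in $L^p(0,1;U)$ with
\[
\xi(j+1)=S\xi(j)+\Phi_1v(j),\qquad j<0.
\]
Let $\mathcal E$ be the space of sequences $((\xi_n,v_n))_{n}$ in $\mathcal T$ with $\sup_n\|\xi_n\|_\infty<\infty$ and $\|v_n\|_\infty\to0$, equipped with the seminorm $\limsup_n\|\xi_n\|_\infty$. Since \eqref{eq:gain} fails, this seminorm is not identically zero. Dividing by its kernel and completing gives a nonzero complex Banach space.

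The delay $(D\xi)(j)=\xi(j-1)$, $(Dv)(j)=v(j-1)$ induces a contraction on this space. Let $\nu$ be a boundary point of its spectrum. Then $|\nu|\leq1$ and $\nu$ is an approximate eigenvalue. By density, the approximate eigenvectors can be taken from $\mathcal E$. Selecting one suitable term from each of them and normalizing, we obtain $(\xi_n,v_n)\in\mathcal T$ with
\[
\|\xi_n\|_\infty=1,\qquad\|v_n\|_\infty\to0,\qquad\|D\xi_n-\nu\xi_n\|_\infty\to0 .
\]
Choose $j_n$ with $\|\xi_n(j_n)\|=1$. Then
\[
\xi_n(j_n)=S\xi_n(j_n-1)+o(1)=\nu S\xi_n(j_n)+o(1).
\]
In particular $\nu\neq0$, and we put $\zeta=1/\nu$. The inputs $F\xi_n(j)+v_n(j)$, placed on the intervals $(j,j+1)$, generate a trajectory which starts from rest and passes through the states $\xi_n(j)$. Its norm is at most a constant $C$ independent of $n$. Hence $y_n=\xi_n(j_n)/C$ belongs to $\cR$.
\end{proof}

The number $\rho(\eps)$ is defined through supremum norms, whereas \eqref{eq:bellman} concerns integrals. The third lemma connects the two.

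\begin{lemma}\label{lem:floquet}
Let $\Sigma(A,B)$ be asymptotically controllable. Let $w=(\xi,v)$ be a trajectory on $[0,1]$ with $\xi(1)=e^\lambda\xi(0)$, where $b=\re\lambda>0$. Then
\[
\int_0^1e^{-2bt}\bigl(\rho(\eps)|w(t)|^2-Q_\eps(\xi(t))\bigr)\,dt\geq0,\qquad 0<\eps\leq 1 .
\]
\end{lemma}

\begin{proof}
Extend $w$ to a trajectory on $\mathbb R$ by $w(t+1)=e^\lambda w(t)$. For $l\in\mathbb Z$ let $\lambda_l=\lambda+2\pi il$ and $w_l=(\xi_l,v_l)=\int_0^1e^{-\lambda_ls}w(s)\,ds$. Since $e^{-\lambda_ls}w(s)$ has period $1$,
\[
e^{\lambda_lt}w_l=\int_0^1e^{-\lambda_ls}w(t+s)\,ds,\qquad t\in\mathbb R.
\]
The trajectories on $\mathbb R$ form a closed translation-invariant subspace of $C(\mathbb R;X)\times L^2_{\rm loc}(\mathbb R;U)$. So $t\mapsto e^{\lambda_lt}w_l$ is a trajectory. On $[-\tau,0]$ its norm is at most $|w_l|$, for both values of $p$. By \eqref{eq:AC} we can make its initial state zero by subtracting a trajectory of norm at most $C_0e^{-b\tau}|w_l|$. Letting $\tau\to\infty$ shows that $\xi_l\in|w_l|\,\overline\cR$. Hence
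\[
Q_\eps(\xi_l)\leq\rho(\eps)|w_l|^2 .
\]
Sum over $l$ and apply Parseval's identity to $e^{-\lambda t}w(t)$ and to $e^{-\lambda t}P_\eps^{1/2}\xi(t)$.
\end{proof}

We can now prove the main theorem. Its hypothesis of asymptotic controllability is necessary for the existence of an sISS feedback, and of a sampled controller that gives sISS, as one sees by setting the errors to zero.

\begin{theorem}\label{thm:main}
Let $X$ and $U$ be separable Hilbert spaces. Let either $p=2$ and $B$ be $L^2$-admissible, or $p=\infty$ and $B$ be bounded. If $\Sigma(A,B)$ is asymptotically controllable, then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item\label{a} A robust controller exists.
\item\label{b} The set $\cR$ is uniformly controllable.
\item\label{c} $\rho(\eps)\to0$ as $\eps\to0$.
\item\label{d} The sampled regulator $F_\eps$ gives sISS for all sufficiently small $\eps>0$.
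\end{enumerate}
For $p=\infty$ they are also equivalent to each of the following.
\begin{enumerate}[label=(\alph*),resume]
\item\label{e} $\Sigma(A+BK_\eps,B)$ is $L^\infty$-sISS for all sufficiently small $\eps>0$.
\item\label{f} There is an sISS feedback which is uniformly continuous near $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication \ref{a}$\Rightarrow$\ref{b} is Lemma \ref{lem:hide}.

\ref{b}$\Rightarrow$\ref{c}. Given $\eta>0$, let $L$ and $r$ be as in Definition \ref{def:UC}. For $y\in\cR$, follow the trajectory provided there up to time $r$ and an $\eps$-optimal one afterwards. By \eqref{eq:Qbound},
\[
Q_\eps(y)\leq4\eps(r+1)L^2+6C_0^2\eta^2 .
\]
Thus $\limsup_{\eps\to0}\rho(\eps)\leq6C_0^2\eta^2$ for every $\eta>0$.

\ref{c}$\Rightarrow$\ref{d} and, for $p=\infty$, \ref{c}$\Rightarrow$\ref{e}. Fix $\eps$ with $\rho(\eps)<1$. By Proposition \ref{prop:linear} it suffices to show that $F_\eps$ has finite gain. Suppose that it does not. Take $\zeta$ and $y_n$ from Lemma \ref{lem:eig} and write $|\zeta|=e^a$, $a\geq0$. Let $z_n=(x_n,u_n)$ be the $\eps$-optimal trajectory from $y_n$, restricted to $[0,1]$. The sequence $(z_n)$ is bounded in $L^2(0,1)$, and $x_n(1)=Sy_n$. By \eqref{eq:bellman} and $a\geq0$,
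\begin{equation}\label{eq:one}
\int_0^1e^{-2at}\bigl(Q_\eps(x_n)-|z_n|^2\bigr)\,dt\ \geq\ e^{-2a}J_\eps(Sy_n)-J_\eps(y_n)\ \longrightarrow\ 0 .
\end{equation}

In order to apply Lemma \ref{lem:floquet}, we correct $z_n$ slightly. Let $0<\kappa\leq1$ and put
\[
\zeta_\kappa=e^{2\kappa}\zeta,\qquad f_n=\zeta_\kappa^{-1}Sy_n-y_n=(e^{-2\kappa}-1)y_n+o(1).
\]
Then $x_n(1)-\zeta_\kappa x_n(0)=\zeta_\kappa f_n$. Let $g_n$ be the $\kappa$-optimal trajectory from $f_n$, and set
\[
h_n(t)=\sum_{j=0}^\infty\zeta_\kappa^{-j}g_n(t+j),\qquad0\leq t\leq1 .
\]
As $|\zeta_\kappa|\geq e^{2\kappa}$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{j=0}^\infty|\zeta_\kappa|^{-j}\|g_n\|_{L^2(j,j+1)}\Bigr)^2
\leq\frac{\sum_{j}e^{-2\kappa j}\|g_n\|^2_{L^2(j,j+1)}}{1-e^{-2\kappa}}
\leq\frac{e^{2\kappa}J_\kappa(f_n)}{1-e^{-2\kappa}} .
\]
So the series converges in $L^2(0,1)$. By \eqref{eq:end} the series of initial states converges as well, and $h_n$ is a trajectory. Its state $\tilde x_n$ satisfies $\tilde x_n(1)-\zeta_\kappa\tilde x_n(0)=-\zeta_\kappa f_n$, because the sum telescopes. Therefore Lemma \ref{lem:floquet} applies to $z_n+h_n$, with $b=a+2\kappa>0$.

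Since $y_n\in\cR$, we have $\limsup_nJ_\kappa(f_n)\leq(1-e^{-2\kappa})^2\rho(\kappa)/(2\kappa)$. Hence
\[
\limsup_{n\to\infty}\|h_n\|_{L^2(0,1)}^2\leq e^{2\kappa}\rho(\kappa),
\]
and by \ref{c} the right-hand side tends to $0$ with $\kappa$. The integral in Lemma \ref{lem:floquet} is uniformly continuous in $(b,w)$ on bounded subsets of $[0,\infty)\times L^2(0,1;X\times U)$. Letting first $n\to\infty$ and then $\kappa\to0$, we obtain
\begin{equation}\label{eq:two}
\liminf_{n\to\infty}\int_0^1e^{-2at}\bigl(\rho(\eps)|z_n|^2-Q_\eps(x_n)\bigr)\,dt\geq0 .
\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} and using $\rho(\eps)<1$, we find that $z_n\to0$ in $L^2(0,1)$. By \eqref{eq:end}, $Sy_n\to0$ and so $y_n\to0$. This contradicts $\inf_n\|y_n\|>0$.

\ref{d}$\Rightarrow$\ref{a}. A sampled controller satisfies \ref{R1}. The sISS estimate bounds the states of all $\delta$-runs, and hence their measurements and controls.

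Finally, \ref{e}$\Rightarrow$\ref{f} is trivial and \ref{f}$\Rightarrow$\ref{a} is Proposition \ref{prop:static}.
\end{proof}

For the applications we need to know that uniform controllability also makes $\cR$ approximately reachable in uniform time.

\begin{lemma}\label{lem:reach}
Suppose that a robust controller exists. Then there is $L'>0$ with the following property. For every $\eta>0$ there is $r>0$ such that each $y\in\cR$ lies within distance $\eta$ of the final state of a trajectory on $[0,r]$ with initial state $0$ and norm at most $L'$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hide} we can take $L$ and $r$ from Definition \ref{def:UC}. Let $z=(x,u)$ lead from $0$ to $y=x(t)$, with $\tn{z}\leq1$. After a delay we may assume that $t\geq r$. Then $x(t-r)\in\cR$. Subtract from $z|_{[t-r,t]}$ a trajectory of norm at most $L$ which leads from $x(t-r)$ to a state of norm at most $\eta$. This proves the claim with $L'=L+1$.
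\end{proof}

\begin{theorem}\label{thm:single}
Let $B$ be bounded and $p=\infty$.
\begin{enumerate}[label=(\roman*)]
\item Let $B$ be compact and let $K\in\cL(X,U)$ be any operator for which $T_K$ is strongly stable. Then a robust controller exists if and only if $\cR$ is relatively compact, and this holds if and only if $\Sigma(A+BK,B)$ is $L^\infty$-sISS.
\item Let $(T(t))_{t\geq0}$ be a contraction semigroup. Then a robust controller exists if and only if $\Sigma(A-BB^*,B)$ is infinite-time $L^\infty$-admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts the last condition yields a robust controller, by Proposition \ref{prop:static}.

(i) Suppose that a robust controller exists. The set $\{T(s)Bv\mid s\leq r,\ \|v\|\leq L'\}$ is relatively compact, so its closed convex hull is compact. Hence $\{\Phi_ru\mid\|u\|_{(\infty)}\leq L'\}$ is relatively compact, and Lemma \ref{lem:reach} shows that $\cR$ is totally bounded.

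Now let $\cR$ be relatively compact. If $F^K$ did not have finite gain, a limit point of the sequence in Lemma \ref{lem:eig} would be an eigenvector of $T_K(1)$ with eigenvalue of modulus at least $1$. This contradicts strong stability. By Proposition \ref{prop:linear}(i), $\Sigma(A+BK,B)$ is infinite-time $L^\infty$-admissible and thus $L^\infty$-sISS.

(ii) Let $K=-B^*$. Suppose that a robust controller exists but that $F^K$ does not have finite gain. Take $\zeta$ and $y_n$ from Lemma \ref{lem:eig}. As $S=T_K(1)$ is a contraction, we have $|\zeta|=1$ and
\[
\|S^*y_n-\bar\zeta y_n\|^2\leq2\|y_n\|^2-2\re\bigl(\zeta\langle y_n,Sy_n\rangle\bigr)\to0 .
\]
Since $A^*$ is dissipative, it follows for every integer $N\geq1$ that
\begin{equation}\label{eq:unobs}
2\int_0^N\|B^*T_K(t)^*y_n\|^2dt\leq\|y_n\|^2-\|(S^*)^Ny_n\|^2\to0 .
\end{equation}
Given $\eta>0$, Lemma \ref{lem:reach} provides $r$ and trajectories $(x_n,u_n)$ on $[0,r]$ of norm at most $L'$, with $x_n(0)=0$ and $\|x_n(r)-y_n\|\leq\eta$. We have
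\[
x_n(r)=\int_0^rT_K(r-s)B\bigl(u_n(s)+B^*x_n(s)\bigr)\,ds,
\]
so \eqref{eq:unobs} gives $\langle x_n(r),y_n\rangle\to0$. Hence $\limsup_n\|y_n\|\leq\eta$ for every $\eta>0$, a contradiction. Thus $F^K$ has finite gain, and Proposition \ref{prop:linear}(i) completes the proof.
\end{proof}

\begin{rem}\label{rem:diag}
Both alternatives occur among systems that no bounded linear feedback stabilizes exponentially. Let $X=\ell^2$, $U=\mathbb C$, $A=\operatorname{diag}(-1/n+in)$ and $B=(n^{-\alpha})_n$ with $\alpha>1/2$. By part (i) with $K=0$, a robust controller exists if and only if $\Sigma(A,B)$ is itself infinite-time $L^\infty$-admissible. By \cite[Sec.~2]{JPPRS26}, this is equivalent to
\[
\sum_{j\in\mathbb Z}\ \sup_I\,|I|^{-2}\nu_j(W_I)<\infty .
\]
Here $\nu_j$ is the restriction of $\sum_nn^{-2\alpha}\delta_{1/n-in}$ to the strip $2^j\leq\re\lambda<2^{j+1}$, and $W_I$ is the square in the right half-plane over the interval $I\subset i\mathbb R$. The terms vanish for $j>0$ and are comparable to $4^{(1-\alpha)|j|}$ for $j\leq0$. So a robust controller exists exactly for $\alpha>1$. For $\alpha=1$ there is none, although $(\lambda-A)^{-1}B$ is bounded on the right half-plane.
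\end{rem}

Recall that $\Sigma(A,B)$ is \emph{approximately controllable} if the union of the ranges of the operators $\Phi_t$ is dense. It is \emph{exactly controllable} if some $\Phi_r$ maps $L^2(0,r;U)$ onto $X$.

\begin{theorem}\label{thm:cons}
Let either $p=2$ and $B$ be $L^2$-admissible, or $p=\infty$ and $B$ be bounded. Suppose that $A$ is skew-adjoint with an orthonormal basis of eigenvectors, and that $\Sigma(A,B)$ is approximately controllable. Then a robust controller exists if and only if $\Sigma(A,B)$ is exactly controllable. In particular, none exists if $B\in\cL(U,X)$ is compact and $\dim X=\infty$.
\end{theorem}

\begin{proof}
We first show that $\cR$ is dense in the unit ball. By approximate controllability it suffices to consider $y=\Phi_tv$ with $v\in L^\infty(0,t;U)$ and $\|y\|<1$. Let $z$ be the trajectory on $\mathbb R$ which vanishes for negative times and whose input is $v$, extended by zero. After time $t$ its state has constant norm $\|y\|$.

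Let $\eta>0$. The orbit of $y$ is almost periodic. So for every $n$ there are $s_1,\dots,s_n\geq0$, at mutual distances greater than $t+1$, with $\|T(s_i)y-y\|\leq\eta$. Consider the trajectory
\[
\frac1n\sum_{i=1}^nz(\cdot+t+s_i)\quad\text{on }(-\infty,0].
\]
It starts from rest and ends within $\eta$ of $y$. Any unit interval meets at most one of the intervals $[-t-s_i,-s_i]$. Hence its norm is at most $\|y\|+\tn{z}/n$, which is less than $1$ for large $n$. Thus $y\in\overline\cR$.

Suppose that a robust controller exists. By Lemma \ref{lem:reach} there is $r$ such that every point of the unit ball lies within distance $1/2$ of some $\Phi_ru$ with $\|u\|_{(p)}\leq L'$. Applying this to the successive remainders and summing a geometric series shows that $\Phi_r$ is onto.

Conversely, let $\Phi_r$ be onto. The input $u=-\Phi_r^*(\Phi_r\Phi_r^*)^{-1}T(r)x_0$ steers $x_0$ to $0$ in time $r$, and $\|u\|_{(p)}\leq C\|x_0\|$. For $p=\infty$ this bound follows from $\Phi_r^*y=B^*T(r-\cdot)^*y$. So the system is asymptotically controllable and $\cR$ is uniformly controllable, and Theorem \ref{thm:main} applies. The last assertion holds because $\Phi_r$ is compact when $B$ is.
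\end{proof}

\begin{rem}
Let $A$ be skew-adjoint with compact resolvent, let $B$ be bounded, and let $\Sigma(A,B)$ be approximately but not exactly controllable. Examples are approximately controllable strings and beams with finitely many distributed actuators. Another is the wave equation on a smooth bounded domain, controlled on a nonempty open set whose closure is avoided by some ray, cf.~\cite{BLR92}. The semigroup generated by $A-BB^*$ is strongly stable \cite{Benchimol78}. The damped system is therefore $L^1$-sISS and strongly integral ISS, see \cite[Sec.~2]{NS18}. Nevertheless, by Theorem \ref{thm:cons} and Proposition \ref{prop:static}, no locally Lipschitz feedback makes it sISS with respect to $L^\infty$.
\end{rem}

\section{Concluding remarks}
The hypotheses can be tested on $X=U=\ell^2$, $A=0$ and $B=\operatorname{diag}(1/n)$, with $p=\infty$. This system is asymptotically controllable, by the feedback $u=-x$, and has no robust controller, by Theorem \ref{thm:cons}. Without actuator errors, $u=0$ keeps the state at rest. Without measurement errors, the law $u=-B^{-1}x(j)$ on $[j,j+1)$ gives $x(j+1)=B\int_j^{j+1}d(s)\,ds$, so state and control remain bounded. If unbounded controls are allowed, the same law keeps the state bounded under both errors once $x(j)$ is replaced by a finitely supported vector within $\delta$ of $m(j)$. Hence none of these three features of Definition \ref{def:robust} can be dropped from Theorem \ref{thm:main}.

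The geometry of $X$ matters too. For the same $A$ and $B$ on $X=U=c_0$, the feedback $u=-x$ gives sISS, but $\cR$ contains all coordinate vectors and is not uniformly controllable. So Lemma \ref{lem:hide} fails on $c_0$.

Two questions remain open. First, Theorem \ref{thm:main} does not bound the gain of the regulator in terms of $M/\delta$. Already in finite dimensions, nonlinear controllers can achieve smaller peak-to-peak gains than linear ones \cite{Stoorvogel95}. Second, for unbounded $B$ we have measured inputs in uniformly local $L^2$. The proof of Lemma \ref{lem:hide} works unchanged for $L^\infty$-admissible $B$ and bounded inputs, but we do not know whether linear controllers suffice in that setting.

\end{document}
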